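\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pred}{\widehat{y}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Rad}{\mathrm{Rad}_V}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\SDPa}{\mathrm{SDP}^{\mathrm{1st}}_r}
\newcommand{\SDPb}{\mathrm{SDP}^{\mathrm{2nd}}_r}
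\newcommand{\OPTb}{\mathrm{OPT}^{\mathrm{2nd}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Regret Bound for\\ Online Prediction with Evolving Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rakhlin and Sridharan bounded the regret of random playout over a Lasserre relaxation by twice the Rademacher complexity of the benchmark class, with the constraint budget enlarged by the integrality gap. We give a short proof of this theorem. The minimax and symmetrization argument at its core is replaced by one explicit distribution on the labels: the gradient of the relaxed value after averaging over a cube. The proof works for any number of labels and for adaptive adversaries. It also shows that halving the noise in the algorithm improves the constant from $2$ to $1$, which is optimal.
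\end{abstract}

\section{Introduction}

Suppose that users join a network one at a time, and we must guess which of $\kappa$ products each will choose. We expect friends to choose alike, so we aim to predict as well as the best labeling that cuts few edges. This benchmark is awkward for two reasons. It depends on edges that have not yet appeared, and optimizing over it may be hard even when the whole graph is known.

Rakhlin and Sridharan \cite{RS15} deal with the first difficulty by simulating the future, and with the second by optimizing over a level of the Lasserre hierarchy. Their main result \cite[Theorem~3]{RS15} bounds the regret of the resulting forecaster in terms of Rademacher complexity and an integrality gap. Most of the proof goes into showing that a Rademacher potential is \emph{admissible} in the sense of \cite{RSS12}. One applies the minimax theorem, introduces an independent copy of the label, symmetrizes, splits a supremum at the cost of a factor $2$, and expands the resulting random sign into a vector of signs. A further lemma lifts the conclusion to random constraints. Later work on contextual bandits \cite{RS16a,BHSS23} retains this pattern of proof.

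For two labels there is a direct route to Rademacher bounds, due to Cover \cite{Cover65} and developed in \cite{CS11,RS16b}: predict with the difference of two values of the potential. The multiclass version in \cite{RS16b} uses a different playout and needs a stability condition that the distance to a benchmark set may violate (take one item, three labels, and a benchmark allowing two of them). The obstacle is that $\kappa$ differences of the potential have no evident reason to add up to one.

Our observation is that they do add up to one if they are taken between \emph{opposite faces of a solid cube}. They are then the partial derivatives of a smoothed potential, and the gradient of that potential is a probability vector. Convexity shows that this vector is a good enough prediction, and the regret bound follows from one telescoping sum.

The tools are familiar. Perturbation by a uniform point of a cube goes back to Hannan \cite{Hannan57} and to Kalai and Vempala \cite{KV05}. Abernethy, Lee, Sinha and Tewari \cite{ALST14} analyze such methods as gradients of smoothed support functions, by way of curvature estimates that we shall not need. The playout argument is that of \cite{CS11,RSS12}, and the short passage through the integrality gap is that of \cite{RS15}. What we contribute is Lemma~\ref{lem:step} and its proof.

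Sections~\ref{sec:setting}--\ref{sec:regret} give the definitions and the complete proof. The last two sections are supplements. The analysis in \cite{RS15} identifies the value of a semidefinite program with a linear maximum over a fixed set. Section~\ref{sec:conditional} shows that this identification can fail for the program as displayed there, and how to retain the bound when it does. Section~\ref{sec:lower} shows that the constant $1$ is optimal.

\paragraph{Notation} We write $[n]=\{1,\ldots,n\}$ and $a_{1:t}=(a_1,\ldots,a_t)$. In $\reals^\kappa$, the standard basis is $e_1,\ldots,e_\kappa$, the all-ones vector is $\one$, and the probability simplex is $\Delta_\kappa$. Matrices are $V\times\kappa$, are listed by rows, and carry the entrywise inner product. Under an expectation, $\eps=(\eps_1,\ldots,\eps_V)$ is a matrix of independent uniform signs, independent of everything else. Numbered references to \cite{RS15} follow its arXiv version.

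\section{Setting}
\label{sec:setting}

On round $t\in[V]$ the forecaster sees $\cI_t=(\mathscr{C}_t,x_t)$, consisting of a set of constraints and side information. It predicts $\pred_t\in[\kappa]$ and then sees the label $y_t\in[\kappa]$. Given the past, $\cI_t$ has a law $\bp(\cdot\mid\cI_{1:t-1})$ from which the forecaster can sample. The label $y_t$ may depend in any way on $\cI_{1:t}$ and on earlier rounds, but not on the forecaster's random draws in round $t$. We abbreviate $\cI=\cI_{1:V}$.

A constraint $c$ is a set $S_c\subseteq[V]$ together with a cost $R_c:[\kappa]^{S_c}\to\reals_{\ge0}$. Let $\F$ be a class of maps from side information to labels. For $f\in\F$, put
\[
M_f=(e_{f(x_1)},\ldots,e_{f(x_V)}),\qquad C(f)=\sum_{c\in\cup_t\mathscr{C}_t}R_c\big((f(x_s))_{s\in S_c}\big).
\]
The benchmark is $\F_K[\cI]=\{f\in\F:C(f)\le K\}$, assumed nonempty. Counting correct predictions instead of mistakes, regret and Rademacher complexity are
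\[
\Reg=\max_{f\in\F_K[\cI]}\sum_{t=1}^V\ind{f(x_t)=y_t}-\sum_{t=1}^V\ind{\pred_t=y_t},
\qquad
\Rad(\F_K[\cI])=\En_{\eps}\max_{f\in\F_K[\cI]}\ip{M_f}{\eps}.
\]

\section{Rademacher Relaxations via Smoothing}
\label{sec:smoothing}

For each $\cI$, let $\M(\cI)$ be a set of matrices with rows in $\Delta_\kappa$ that contains $M_f$ for all $f\in\F_K[\cI]$. Denote its support function by
\[
\Phi_{\cI}(Y)=\sup_{M\in\M(\cI)}\ip{M}{Y}.
\]
Fix a noise level $\sigma\ge1$. The strategy in equations (7)--(8) of \cite{RS15} is the case $\sigma=2$ of the following.

\begin{center}
\fbox{\begin{minipage}{.95\columnwidth}
On round $t$, extend $\cI_{1:t}$ to a full sequence $\cI'$ by sampling from $\bp$, and draw fresh sign vectors $\eps'_{t+1:V}$. For each $o\in[\kappa]$, compute
\begin{equation}\label{eq:scores}
R_t(o)=\Phi_{\cI'}(e_{y_1},\ldots,e_{y_{t-1}},\,e_o,\,\sigma\eps'_{t+1},\ldots,\sigma\eps'_V).
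\end{equation}
Draw $\pred_t$ from
\begin{equation}\label{eq:rule}
\hq_t\in\argmin_{q\in\Delta_\kappa}\ \max_{o\in[\kappa]}\ \{R_t(o)-q[o]\}.
\end{equation}
\end{minipage}}
\end{center}

To bound the minimum in \eqref{eq:rule}, it is enough to exhibit one good $q$.

\begin{lemma}\label{lem:step}
Let $h:\reals^\kappa\to\reals$ be convex and nondecreasing in each coordinate, with $h(v+s\one)=h(v)+s$ for all $v\in\reals^\kappa$ and $s\in\reals$. Let $\xi$ be uniform on $\{\pm1\}^\kappa$ and let $\sigma\ge1$. Then some $q\in\Delta_\kappa$ satisfies
\[
h(e_o)-q[o]\le\En h(\sigma\xi)\qquad\text{for every }o\in[\kappa].
\]
\end{lemma}

\begin{proof}
Let $u$ be uniform on $[-1,1]^\kappa$ and set $H(v)=\En h(v+u)$. Write $u^{o,\pm}$ for $u$ with its $o$th coordinate replaced by $\pm1$. By the fundamental theorem of calculus, $H$ has the continuous partial derivatives
\[
\partial_oH(v)=\tfrac12\En h(v+u^{o,+})-\tfrac12\En h(v+u^{o,-})\ \ge\ 0 .
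\]
Take $q=\nabla H(0)$. Its coordinates add up to one because $H(s\one)=H(0)+s$. Since $\En u^{o,+}=e_o$, Jensen's inequality gives
\[
h(e_o)-q[o]\ \le\ \En h(u^{o,+})-q[o]\ =\ \tfrac12\En h(u^{o,+})+\tfrac12\En h(u^{o,-}).
\]
The right side is the expectation of $h$ at a vector of independent mean-zero coordinates in $[-1,1]$. A convex function on $[-\sigma,\sigma]$ lies below its chord, so replacing these coordinates one at a time by $\sigma\xi_1,\ldots,\sigma\xi_\kappa$ can only increase the expectation.
\end{proof}

\section{The Semidefinite Programs}
\label{sec:sdp}

We recall the programs of \cite[Section~5]{RS15}. A level-$r$ Lasserre solution for the labelings in $\F$ is a family $\U$ of vectors $\U_{S,\alpha}$, indexed by partial assignments $\alpha\in[\kappa]^S$ with $|S|\le r$. The number $\norm{\U_{S,\alpha}}^2$ plays the role of the probability of $\alpha$. The marginals and the cost of $\U$ are
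\[
M(\U)_{t,k}=\norm{\U_{\{t\},k}}^2,\qquad C(\U)=\sum_{c\in\cup_t\mathscr{C}_t}\ \sum_{\alpha\in[\kappa]^{S_c}}R_c(\alpha)\norm{\U_{S_c,\alpha}}^2 .
\]
We use only three features of the hierarchy. The Gram matrices of the solutions form a compact set. The rows of $M(\U)$ lie in $\Delta_\kappa$. Each $f\in\F$ gives an integral solution with marginals $M_f$ and cost $C(f)$.

The requirement that a linear objective $Y$ reach the value $A$ is expressed by
\begin{equation}\label{eq:objective}
\sum_{t,k}\norm{\U_{S\cup\{t\},\alpha\circ k}}^2\,Y_{t,k}\ \ge\ A\,\norm{\U_{S,\alpha}}^2 ,
\end{equation}
where $\alpha\circ k$ extends $\alpha$ by giving item $t$ the label $k$, and inconsistent extensions contribute zero. For $S=\emptyset$ this reads $\ip{M(\U)}{Y}\ge A$. The argument below is the same whether \eqref{eq:objective} is imposed only for $S=\emptyset$ or for all $(S,\alpha)$ available at level $r$. Define
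\begin{align*}
\SDPa(Y,K)&=\max\{A:\ \text{some $\U$ with $C(\U)\le K$ satisfies \eqref{eq:objective}}\},\\
\SDPb(Y,A)&=\min\{C(\U):\ \U\text{ satisfies \eqref{eq:objective}}\},\\
\OPTb(Y,A)&=\min\{C(f):\ f\in\F,\ \ip{M_f}{Y}\ge A\}.
\end{align*}
In \cite{RS15}, the level-$r$ forecaster is \eqref{eq:scores}--\eqref{eq:rule} with $\Phi_{\cI}(Y)$ identified with $\SDPa(Y,K)$. We need less than this identity. Say that the sets $\M(\cI)$ are \emph{of level $r$} if
\begin{equation}\label{eq:level}
\Phi_{\cI}(\eps)\le\SDPa(\eps,K)\qquad\text{for every sign matrix }\eps.
\end{equation}

\section{The Regret Bound}
\label{sec:regret}

\begin{definition}
The integrality gap $\gap(r)=\gap(r;\cI)$ is the supremum of the ratios $\OPTb/\SDPb$, that is, the least factor for which
\[
\OPTb(\eps,A)\le\gap(r)\cdot\SDPb(\eps,A)
\]
whenever $\eps$ is a sign matrix, $A\in[-V,V]$, and the program on the right is feasible.
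\end{definition}

We take the gap to be finite, so that the budget $\gap(r)\cdot K$ is defined. It depends on $\cI$ and stays inside the expectation below. The case $\sigma=2$ of the next statement is \cite[Theorem~3]{RS15}.

\begin{theorem}\label{thm:main}
For sets $\M(\cI)$ of level $r$ and any $\sigma\ge1$, the strategy \eqref{eq:scores}--\eqref{eq:rule} satisfies
\[
\En[\Reg]\ \le\ \sigma\,\En_{\cI}\,\Rad\big(\F_{\gap(r)\cdot K}[\cI]\big).
\]
\end{theorem}

\begin{proof}
For $0\le t\le V$, let $Z_t=\Phi_{\cI}(e_{y_1},\ldots,e_{y_t},\sigma\eps_{t+1},\ldots,\sigma\eps_V)$. On round $t$, consider
\[
h(v)=\Phi_{\cI'}(e_{y_1},\ldots,e_{y_{t-1}},\,v,\,\sigma\eps'_{t+1},\ldots,\sigma\eps'_V).
\]
This is a supremum of affine functions with gradients in $\Delta_\kappa$, so Lemma~\ref{lem:step} applies. Since $R_t(o)=h(e_o)$ and $\hq_t$ is a minimizer in \eqref{eq:rule},
\begin{equation}\label{eq:round}
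\hq_t[y_t]\ \ge\ h(e_{y_t})-\En_{\eps_t}h(\sigma\eps_t).
\end{equation}
Given $\cI_{1:t}$ and $y_{1:t}$, the simulated pair $(\cI',\eps'_{t+1:V})$ has the same law as $(\cI,\eps_{t+1:V})$. Taking expectations in \eqref{eq:round} therefore gives $\Pr(\pred_t=y_t)\ge\En Z_t-\En Z_{t-1}$. Now sum over $t$. As $\M(\cI)$ contains the benchmark, $Z_V$ is at least the number of correct predictions of any $f\in\F_K[\cI]$. Hence
\[
\En[\Reg]\ \le\ \En Z_0\ =\ \sigma\,\En\,\Phi_{\cI}(\eps)\ \le\ \sigma\,\En\,\SDPa(\eps,K).
\]

Finally, fix $\cI$ and $\eps$, and put $A=\SDPa(\eps,K)\in[-V,V]$. A solution attaining this value shows that $\SDPb(\eps,A)\le K$, so $\OPTb(\eps,A)\le\gap(r)\cdot K$. In other words,
\begin{equation}\label{eq:gap}
\SDPa(\eps,K)\ \le\ \max_{f\in\F_{\gap(r)\cdot K}[\cI]}\ip{M_f}{\eps}.
\end{equation}
Averaging over $\eps$ and $\cI$ completes the proof.
\end{proof}

We add two remarks. First, the distribution in Lemma~\ref{lem:step} can itself be used for prediction. When $\M(\cI')$ is compact, sampling from it takes one optimization instead of $\kappa$: replace $e_o$ in \eqref{eq:scores} by a uniform $u\in[-1,1]^\kappa$, find a maximizer $M$, and draw $\pred_t$ from its $t$th row. That row is a subgradient of the Lipschitz convex function $h$ at $u$. It thus equals $\nabla h(u)$ almost surely and has mean $\nabla H(0)$, so \eqref{eq:round} and the theorem continue to hold.

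Second, subtracting a penalty $\lambda C(\U)$ inside a supremum over Lasserre solutions changes only the intercepts of the affine functions that define $h$. Lemma~\ref{lem:step} therefore also gives the one-round inequality for the penalized relaxation, which is proved separately in \cite[Lemma~4]{RS15}.

\section{Conditional Version of the Objective}
\label{sec:conditional}

We return to the identification of $\SDPa(\cdot,K)$ with a support function. If \eqref{eq:objective} is imposed only for $S=\emptyset$, it is exact, with $\M(\cI)=\{M(\U):C(\U)\le K\}$. The program displayed in \cite{RS15} imposes \eqref{eq:objective} for all $(S,\alpha)$. Sets of level $r$ still exist: take all $M$ with rows in $\Delta_\kappa$ such that $\ip{M}{Y}\le\SDPa(Y,K)$ for every $Y$. Theorem~\ref{thm:main} applies to them, with the gap of the displayed program. However, solving that program need not evaluate the support function of any set.

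\begin{example}
Let $\kappa=2$, $2\le r<V$ and $K=1/2$. Allow all labelings, and charge one unit for each item labeled $2$. Let $Y^{(t)}$ have a $1$ in position $(t,2)$ and zeros elsewhere. A solution of cost at most $K$ has $\norm{\U_{\{t\},1}}^2\ge1/2$, so \eqref{eq:objective} at $(\{t\},1)$ forces $\SDPa(Y^{(t)},K)\le0$. Now consider the solution induced by labeling all items $1$ and then, with probability $1/2$, relabeling one uniformly chosen item. It has cost $K$. Given any assignment to fewer than $V$ items that has positive probability, the expected number of $2$'s is positive. Thus $\SDPa(\sum_tY^{(t)},K)>0$, whereas support functions are subadditive.
\end{example}

In such cases the program's values are not scores of the form \eqref{eq:scores}. Neither the proof in \cite{RS15} nor ours covers substituting them directly into \eqref{eq:rule}, and we make no claim about that substitution. The same bound can nevertheless be reached from these values alone, by keeping \eqref{eq:rule} and changing the scores.

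\begin{proposition}\label{prop:values}
Let $\Psi_{\cI}:\{\pm1\}^{V\times\kappa}\to[-V,V]$ satisfy $\Psi_{\cI}(\eps)\ge\ip{M_f}{\eps}$ for all $\eps$ and all $f\in\F_K[\cI]$. There are scores $R_t$, given by signed averages of values of $\Psi$, for which \eqref{eq:rule} guarantees $\En[\Reg]\le2\,\En\,\Psi_{\cI}(\eps)$. Estimating these averages from $N$ evaluations per round adds at most $2V^2\sqrt{\kappa/N}$ to the bound.
\end{proposition}

The proof is in the appendix. Taking $\Psi_{\cI}=\SDPa(\cdot,K)$ and using \eqref{eq:gap} gives the bound $2\,\En_{\cI}\Rad(\F_{\gap(r)\cdot K}[\cI])$ for the displayed program and its gap. Polynomially many evaluations attain it up to any inverse-polynomial additive error.

\section{A Lower Bound}
\label{sec:lower}

No forecaster satisfies Theorem~\ref{thm:main} in general with a constant below $1$. Take $\kappa=2$ and $x_t=t$, allow all labelings, and use a single constraint of constant cost $K=1$. Then $\gap(r)=1$, and the Rademacher complexity is $V\,\En\max\{\eps_{1,1},\eps_{1,2}\}=V/2$. If the labels are fair coin flips, every forecaster makes $V/2$ mistakes in expectation, while the best labeling makes none.

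\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:values}}]
As in Cover's binary argument, we use a potential that is affine in each row. If the rows of a matrix $z$ have $\ell_1$ norm at most one, then $w_z(\eps)=\prod_t(1+\ip{z_t}{\eps_t})$ is a probability density with respect to the uniform law on sign matrices. Under this density the rows are independent and $\eps$ has mean $z$. Consequently,
\begin{equation}\label{eq:G}
G_{\cI}(z):=2\,\En_{\eps}\big[w_z(\eps)\Psi_{\cI}(\eps)\big]\ \ge\ 2\ip{M_f}{z}\qquad\text{for all }f\in\F_K[\cI].
\end{equation}

The forecaster builds $z$ one row at a time. Write $z^t=(z_1,\ldots,z_t,0,\ldots,0)$. On round $t$, let
\[
\rho_t=\En_{\cI',\eps}\big[w_{z^{t-1}}(\eps)\,\Psi_{\cI'}(\eps)\,\eps_t\big]\in\reals^\kappa ,
\]
where $\cI'$ extends $\cI_{1:t}$ according to $\bp$. The score vector $R_t$ is either $\rho_t$ itself or the mean of $N$ independent copies of $\Psi_{\cI'}(\eps)\eps_t$, with $\eps$ drawn from the density $w_{z^{t-1}}$. Thus $\En\norm{R_t-\rho_t}_\infty\le\delta$, where $\delta=0$ in the first case and, by a variance bound, $\delta=V\sqrt{\kappa/N}$ in the second. Predict by \eqref{eq:rule}, let $p_t$ be uniform on the support of $\hq_t$, and set $z_t=(e_{y_t}-p_t)/2$.

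Every $o$ in the support of $\hq_t$ maximizes $R_t(o)-\hq_t[o]$. Otherwise, spreading a little of its mass over the other labels would lower the maximum. Hence $R_t(y_t)-\hq_t[y_t]\le\ip{p_t}{R_t-\hq_t}$. As $\ip{p_t}{\hq_t}=\norm{p_t}_\infty$, this says that $\ip{R_t}{2z_t}\le\hq_t[y_t]-\norm{p_t}_\infty$. Given everything up to the end of round $t$, the sequence $\cI$ has the law of $\cI'$, and so
\[
\En\big[G_{\cI}(z^t)-G_{\cI}(z^{t-1})\big]=\En\ip{\rho_t}{2z_t}\le\Pr(\pred_t=y_t)-\En\norm{p_t}_\infty+2\delta .
\]
Sum over $t$. By \eqref{eq:G},
\[
G_{\cI}(z^V)\ge\max_{f\in\F_K[\cI]}\sum_{t=1}^V\ind{f(x_t)=y_t}-\sum_{t=1}^V\norm{p_t}_\infty .
\]
The terms $\norm{p_t}_\infty$ cancel, leaving $\En[\Reg]\le\En\,G_{\cI}(0)+2V\delta=2\,\En\,\Psi_{\cI}(\eps)+2V\delta$.
\end{proof}

\end{document}
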